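# The Price of Recovering the Analytic Center by Shifting Quadratic Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point lies close to the analytic center of a bounded convex quadratic region in $\Re^n$, $n\ge 8$, and finitely many convex quadratic inequalities are added, leaving a nonempty interior. Their right-hand sides are to be relaxed so that the squared proximity of the same point grows by at most $\eta\le 1/2$. We compare the shifted region with the least relaxed one that contains the point. We construct an example where every such shift multiplies the width in some direction by a factor of order at least $n^{3/2}\sqrt{\ln n}/\eta$. We also prove that a shift achieving this order in all directions always exists, whatever the number of inequalities. For the diameter, the exact worst-case order is $n^{3/2}/\eta$.

**Keywords:** analytic center, quadratic cuts, shifting, lower bounds

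## 1. Introduction

Column generation and cutting plane methods change their feasible region many times, and each change displaces the analytic center. One remedy is to leave the current point in place and relax the new inequalities until it is again almost central. No Newton step is spent, but the region obtained is larger than the one wanted.

Den Hertog [5] studied the shifting, addition and deletion of a linear constraint. Feijoo, Sanchez and Gonzaga [6] showed how to shift an added hyperplane so that a given point stays close to the center of a polytope. Sanchez, Oliveira and dos Santos [12] carried this over to quadratic regions: for one new inequality, their shift turns proximity $\epsilon$ into proximity at most $\sqrt\epsilon$. The rule can be applied to $p$ inequalities in succession, but they must then share the tolerance, and the shifts grow with $p$. Other authors move the point. Goffin and Vial [8] recenter after $p$ central linear cuts in $O(p\ln(p+1))$ Newton steps, and Sharifi Mokhtarian and Goffin [13] treat central quadratic cuts. We know of no earlier estimate of the enlargement caused by the best possible shifts.

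The nearest geometric results concern the vertex index of a symmetric convex body $C$, the infimum of $\sum\|v_i\|_C$ over finite sets whose convex hull contains $C$. Bezdek and Litvak [2] proved that it has order $n^{3/2}$ for the ball, and Gluskin and Litvak [7] that it is always $O(n^{3/2})$. Quantitative Helly theorems [3], which select a few constraints that control the diameter, are also related. Neither problem asks that a prescribed point be an analytic center.

Here we determine, up to absolute constants, how far the shifts of [12] can be improved for an arbitrary finite family of new inequalities. If the squared proximity may grow by $\eta\le1/2$, the worst-case enlargement of widths has order $n^{3/2}\sqrt{\ln n}/\eta$. The logarithmic factor has no counterpart in the vertex index, and it disappears when only the diameter is measured. Our upper bounds are existence results, and we do not claim an efficient algorithm.

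Section 2 defines the enlargement. Section 3 contains the example and the matching upper bound. Section 4 draws consequences for the procedures of [6] and [12], and Section 5 concludes.

## 2. The Problem

Let
$$S=\{x\in\Re^n: f_i(x)\le0,\ i=1,\dots,m\}$$
be bounded, where each $f_i$ is quadratic with positive semidefinite Hessian $Q_i$. Let $x^0$ satisfy these inequalities strictly. Denote by $g_0$ and $H_0$ the gradient and Hessian of $-\sum\ln(-f_i)$ at $x^0$. Since $S$ is bounded, $H_0$ is positive definite. We assume that $\delta_0=(g_0^TH_0^{-1}g_0)^{1/2}<1$.

Convex quadratic inequalities $f_j(x)\le0$, $j=m+1,\dots,m+p$, are now added. We assume that the resulting region $S^\Delta$ has nonempty interior. These data form an *instance*.

A *shift* is a vector $\gamma$ with $\gamma_j\in[0,\infty]$ and $\gamma_j>f_j(x^0)$ for $j>m$. It defines
$$S_\gamma=\{x\in S: f_j(x)\le\gamma_j,\ j>m\}.$$
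Put $d_i=\nabla f_i(x^0)$ and $\beta_j=1/(\gamma_j-f_j(x^0))$. At $x^0$, the barrier of $S_\gamma$ has gradient and Hessian
$$g=g_0+\sum_{j>m}\beta_jd_j,\qquad H=H_0+\sum_{j>m}(\beta_jQ_j+\beta_j^2d_jd_j^T).$$
The proximity of $x^0$ to the new center is
$$\delta(\gamma)=\sqrt{g^TH^{-1}g}=\max_{h\ne0}\frac{g^Th}{\sqrt{h^THh}}. \tag{1}$$
We call $\gamma$ *$\eta$-admissible* if $\delta(\gamma)^2\le\delta_0^2+\eta$. The passage from $\epsilon$ to $\sqrt\epsilon$ in [12] corresponds to $\eta=\epsilon(1-\epsilon)$.

Every shifted region contains
$$T=\{x\in S: f_j(x)\le\max(0,f_j(x^0)),\ j>m\},$$
which equals $S^\Delta$ when $x^0$ violates no new inequality. Write $w(C,c)=\max_Cc^Tx-\min_Cc^Tx$ for the width of a set $C$ along $c$. The *enlargement* caused by $\gamma$ is the affinely invariant quantity
$$K(\gamma)=\max_{c\ne0}\frac{w(S_\gamma,c)}{w(T,c)}.$$
We ask how small it can be made by an admissible shift.

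Below, $\|\cdot\|$ is the Euclidean norm and $z_+=\max(z,0)$. The notation $A\lesssim B$ means that $A$ is at most an absolute constant times $B$.

## 3. Results

Throughout, $n\ge8$ and $0<\eta\le1/2$.

**Theorem 1.** *There is an instance in which $S$ is a cube, $x^0$ is its exact center, $p\le n^7$, $T=S^\Delta$, and every $\eta$-admissible shift satisfies*
$$K(\gamma)\gtrsim n^{3/2}\sqrt{\ln n}\,/\eta .$$

**Theorem 2.** *Every instance has an $\eta$-admissible shift with*
$$K(\gamma)\lesssim n^{3/2}\sqrt{\ln n}\,/\eta .$$

**Theorem 3.** *Every instance has an $\eta$-admissible shift with $\operatorname{diam}S_\gamma\lesssim (n^{3/2}/\eta)\operatorname{diam}T$. In some instance, with $p$ unrestricted, every $\eta$-admissible shift has $\operatorname{diam}S_\gamma\gtrsim (n^{3/2}/\eta)\operatorname{diam}T$.*

### 3.1. The example

Write $x=(u,t,y)\in\Re^r\times\Re^q\times\Re$, where $n=r+q+1$. Let $V=-V$ be a finite set of unit vectors in $\Re^r$. Let $S$ be given by the $2n$ inequalities $\pm x_i\le\rho$, with $\rho\ge2$, and let $x^0=0$. The new inequalities are
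$$v^Tu-qt_k+y+\tfrac12y^2\le0\quad(v\in V,\ k=1,\dots,q),\qquad \sum_kt_k\le1. \tag{2}$$
They hold at $x^0$, so $T=S^\Delta$, and they hold strictly at $(0,0,-1)$. On $T$ we have $|v^Tu|+\frac12(y+1)^2\le qt_k+\frac12$ for all $v$ and $k$. Hence $t_k\ge-1/(2q)$, and averaging over $k$ gives
$$|v^Tu|+\tfrac12(y+1)^2\le\tfrac32,\qquad \|t\|_1\le2. \tag{3}$$

**Lemma 1.** *Suppose that a random vector $X$ with values in $V$ satisfies*
$$E(v^TX-s)_+\le\kappa/s\qquad(v\in V,\ s>0). \tag{4}$$
*Put $R=q/(6\eta\sqrt\kappa)$ and $\rho=\max(R,\sqrt{2/\eta})$. For every $\eta$-admissible $\gamma$, the region $S_\gamma$ contains a point with $u\in RV$.*

*Proof.* Let $B=\sum_{v,k}1/\gamma_{vk}$. Taking $h$ in (1) to be the unit vector of the variable $y$ gives
$$B^2\le\eta\,(2/\rho^2+B+B^2)\le\eta^2+\eta B+B^2/2,$$
so $B\le3\eta$. Put $\sigma_k=\min_v\gamma_{vk}$. Since $\sum1/\sigma_k\le3\eta$, we have $\sum\sigma_k\ge q^2/(3\eta)$.

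For $u=RX$, define
$$\tau_k=\max_v(v^Tu-\gamma_{vk})\le\sum_v(v^Tu-\gamma_{vk}/2)_+-\sigma_k/2 .$$
By (4), $E(v^Tu-\gamma_{vk}/2)_+\le2R^2\kappa/\gamma_{vk}$. Therefore
$$E\sum_k\tau_k\le6R^2\kappa\eta-\frac{q^2}{6\eta}=0,$$
where the value $-\infty$ is allowed.

Fix an outcome with $\sum\tau_k\le0$, and set $y=0$ and $t_k=\max(\tau_k/q,-R)$. Each $t_k$ is at most $R/q$, so $\sum t_k\le0$ whether or not some $t_k$ equals $-R$. This point lies in the cube and satisfies all the shifted inequalities. ∎

A second moment estimate gives (4) with $\kappa$ of order $1/r$. We gain a logarithm by superposing many degrees of sparsity.

*Proof of Theorem 1.* Let $L$ be the largest integer with $r:=L4^L\le n/2$. Then $L\gtrsim\ln n$, $r>n/16$ and $q\ge n/3$.

Divide the $r$ coordinates into $L$ levels of size $4^L$, and divide level $j$ into $4^j$ blocks of size $4^{L-j}$. To form $X$, choose a uniformly random block in each level $j$ and fill it with the numbers $\pm(L4^{L-j})^{-1/2}$, using unbiased random signs. The other entries are zero, so $\|X\|=1$.

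We only need the blocks to be pairwise independent, and the signs to be four-wise independent and independent of the blocks. They can thus be read from the values of two independent random polynomials, of degrees at most one and three, over the field with $4^L$ elements. Then $X$ takes at most $4^{6L}\le r^6$ values. Let $V$ consist of these values and their negatives, so that $p\le2r^6q+1\le n^7$.

Fix $v\in V$. Let $\chi_j$ indicate that $X$ and $v$ use the same block in level $j$, so $E\chi_j=4^{-j}$. Then
$$L2^L\,v^TX=\sum_{j=1}^LW_j,\qquad W_j=2^j\chi_jZ_j,$$
where $Z_j$ is a signed sum of the signs of level $j$, normalized to have variance one.

Given $s>0$, let $J$ be the number of levels with $2^j\le s$, and let $W=\sum_{j\le J}W_j$. The other levels satisfy
$$\sum_{j>J}E|W_j|\le\sum_{2^j>s}2^{-j}\le2/s.$$
If $J=0$, then $W=0$. Otherwise, conditioning on the blocks,
$$EW^4\le3E\Big(\sum_{j\le J}4^j\chi_j\Big)^2\le4\cdot4^J+3J^2\le5s^2 .$$
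As $(z-s)_+\le z^4/(5s^3)$, we obtain $E(\sum_jW_j-s)_+\le3/s$. Rescaling gives (4) with $\kappa=3/(L^24^L)=3/(Lr)$.

By Lemma 1, and because $0\in S_\gamma$, the width of $S_\gamma$ along some $(v,0,0)$ is at least
$$R=\frac{q\sqrt{Lr}}{6\sqrt3\,\eta}\gtrsim\frac{n^{3/2}\sqrt{\ln n}}{\eta}.$$
By (3), the corresponding width of $T$ is at most $3$. ∎

### 3.2. Reduction to a polytope

Take $x^0=0$, and put $\varphi_i=f_i-f_i(0)$ and $s_i=\max(0,-f_i(0))$. Then $T=\{x:\varphi_i(x)\le s_i\text{ for all }i\}$. For every $z$,
$$(d_i+Q_iz)^Tx\le\varphi_i(x)+\tfrac12z^TQ_iz, \tag{5}$$
with equality at $x=z$. Thus $T$ is the intersection of all half-spaces $a^Tx\le b$ with
$$a=d_i+Q_iz\ne0,\qquad b=s_i+\tfrac12z^TQ_iz.$$
Let $T'$ be the dilation of $T$ by the factor two about an interior point. By compactness, finitely many of these half-spaces suffice to exclude the boundary of $T'$. They define a polytope
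$$\Pi=\{x:a_k^Tx\le b_k\text{ for all }k\},\qquad T\subset\Pi\subset T'.$$
Row $k$ comes from an index $i(k)$ and a point $z_k$. We call it old if $i(k)\le m$, and new otherwise.

A vector $\lambda\ge0$ is *balanced* if $\sum\lambda_ka_k=0$. Its *cost* is $\sum\lambda_kb_k$, and we put
$$\Pi(\lambda)=\{x:\lambda_ka_k^Tx\le1\text{ for all }k\}.$$

**Lemma 2.** *If $\lambda$ is balanced and has cost at most $B$, where $B>0$, there is an $\eta$-admissible shift with $S_\gamma\subset(10B/\eta)\,\Pi(\lambda)$.*

*Proof.* By scaling, assume $B=1$. Let $\theta=\eta/5$, and define the shift by
$$\beta_j=\theta\sum_{i(k)=j}\lambda_k\qquad(j>m).$$
Both terms of each $b_k$ are nonnegative. Hence $\beta_js_j\le1$, which means $\gamma_j\ge0$, and also
$$\sum_k\lambda_kz_k^TQ_{i(k)}z_k\le2. \tag{6}$$

Let $x\in S_\gamma$. An old row satisfies $\lambda_ka_k^Tx\le\lambda_kb_k\le1$. For a new row, $\beta_{i(k)}\varphi_{i(k)}(x)\le1$, so (5) and (6) give $\lambda_ka_k^Tx\le1/\theta+1\le10/\eta$. This proves the inclusion.

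Since $\lambda$ is balanced,
$$g=g_0-\theta\sum_{k\text{ old}}\lambda_ka_k-\theta\sum_{k\text{ new}}\lambda_kQ_{i(k)}z_k .$$
The ellipsoid $h^TH_0h\le1$ lies in $S$. Indeed, for $i\le m$ and $\zeta=d_i^Th/s_i$ we have $\varphi_i(h)/s_i\le\zeta+(1-\zeta^2)/2\le1$. Consequently $|a_k^Th|\le b_k\sqrt{h^TH_0h}$ for every old row and every $h$. By (6) and the Cauchy–Schwarz inequality,
$$g^Th\le(\delta_0+\theta)\sqrt{h^TH_0h}+\sqrt{2\theta}\,\Big(\sum_{j>m}\beta_jh^TQ_jh\Big)^{1/2}. \tag{7}$$
Thus $\delta(\gamma)^2\le(\delta_0+\theta)^2+2\theta<\delta_0^2+\eta$. ∎

The last inequality is strict, so infinite entries of $\gamma$ may be replaced by large finite ones.

For balanced $\lambda$, translating $\Pi$ changes neither the cost nor $\Pi(\lambda)$. A rescaling of rows can be absorbed in $\lambda$. We may therefore move the origin to any interior point of $\Pi$ and assume that every $b_k=1$.

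### 3.3. Centered distributions

A probability distribution $\mu$ on the rows is *centered* if $E_\mu a=0$. In that case
$$E_\mu|a^Tx|=2E_\mu(a^Tx)_+\le2\qquad(x\in\Pi). \tag{8}$$
By linear programming duality, every $c$ can be written as $\sum y_ka_k$, where $y\ge0$ has at most $n$ nonzero entries and $\sum y_k=\max_\Pi c^Tx$. We use this in two ways.

First, any $\lambda\ge0$ can be *completed* to a balanced vector by increasing at most $n$ entries. The extra cost is at most $\max_\Pi|\sum\lambda_ka_k^Tx|$.

Second, for $c\neq0$, add the representations of $c$ and $-c$ and divide by $w(\Pi,c)$. This gives a centered distribution $\mu_c$ on at most $2n$ rows, with
$$|c^Tx|\le w(\Pi,c)\,E_{\mu_c}(a^Tx)_+\qquad(x\in\Re^n). \tag{9}$$

We shall also use a theorem of Reis and Rothvoss [11, Theorem 1, with $\varepsilon=1/2$]. For every matrix $A$ with $d$ columns, there is a nonnegative diagonal matrix $D$ with $O(d)$ nonzero entries such that $\|Ax\|_1\le\|DAx\|_1\le3\|Ax\|_1$ for all $x$.

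**Lemma 3.** *For every centered $\mu$ there is a balanced $\lambda$ of cost $\lesssim n$ such that $E_\mu|a^Tx|\lesssim1$ on $\Pi(\lambda)$.*

*Proof.* Apply the theorem to the rows $\mu(a_k)(a_k^T,1)$. We get $\omega\ge0$ with $O(n)$ nonzero entries, $\sum\omega_k\le3$, and
$$E_\mu|a^Tx|\le\sum\omega_k|a_k^Tx|\le3E_\mu|a^Tx| .$$
By (8), completing $\omega$ costs at most $6$. Let $\lambda$ be $n$ times the completed vector. On $\Pi(\lambda)$,
$$nE_\mu|a^Tx|\le\sum\lambda_k|a_k^Tx|=2\sum(\lambda_ka_k^Tx)_+\lesssim n.\qquad∎$$

*Proof of Theorem 3.* Let $\mu$ be the average of $\mu_c$ over $c\in\{\pm n^{-1/2}\}^n$. By (9) and Khintchine's inequality,
$$\|x\|\lesssim\sqrt n\,\operatorname{diam}(\Pi)\,E_\mu|a^Tx|.$$
Lemmas 3 and 2 give the upper bound.

For the lower bound, use (2) with $r=\lfloor(n-1)/2\rfloor$. Choose $V$ to contain the coordinate vectors and to satisfy $\max_Vv^Tu\ge\|u\|/2$ for all $u$. Then $\operatorname{diam}T\lesssim1$ by (3). Let $X$ be a uniformly random coordinate vector. Since $(z-s)_+\le z^2/(4s)$, condition (4) holds with $\kappa=1/(4r)$. Lemma 1 gives $\operatorname{diam}S_\gamma\ge q\sqrt r/(3\eta)$. ∎

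Theorem 2 needs a particular origin. We find it by a variational form of the addition and deletion argument of Vaidya [14].

**Lemma 4.** *After an affine change of coordinates and a scaling of rows, all $b_k=1$ and $\|a_k\|\le1$. Moreover, there are a matrix $U$ with $U^TU=I$ and a centered distribution $\mu_0$ on $O(n)$ rows such that, for all $x$,*
$$\|Ux\|_1\lesssim nE_{\mu_0}|a^Tx|,\qquad\|x\|^2\lesssim nE_{\mu_0}(a^Tx)^2 .$$

*Proof.* Consider finite lists of inequalities of $\Pi$, possibly repeated and relaxed, whose solution set is bounded. For a list of length $M$, with normals $a_i$ and slacks $s_i(y)$, let
$$F(y)=\tfrac12\ln\det\sum_ia_ia_i^T/s_i(y)^2 .$$
This function tends to infinity at the boundary, so it has a minimum. With $\alpha=10^{-3}$, call $\min F-\alpha M$ the *value* of the list. Values are bounded above, because at a fixed interior point of $\Pi$ the function $F$ is at most $\frac n2\ln M$ plus a constant.

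Choose a list whose value is within $\alpha/4$ of the supremum. Move a minimizer of $F$ to the origin, write the list as $u_i^Tx\le1$, and choose coordinates with $\sum u_iu_i^T=I$. Put $\sigma_i=\|u_i\|^2$. Then $\sum\sigma_i=n$ and $\nabla F(0)=\sum\sigma_iu_i=0$.

Suppose we add ($e=1$) or delete ($e=-1$) an inequality $v^Tx\le1$, where $\tau=\|v\|^2$ satisfies $\tau\le4\alpha$ and $\tau\le4\min\sigma_i$. Let $F'$ be the new function, so that $F'(0)=F(0)+\frac12\ln(1+e\tau)$. For each retained inequality put
$$\zeta_i=u_i^Tv,\qquad\sigma_i'=\sigma_i-\frac{e\zeta_i^2}{1+e\tau},\qquad\omega_i=\sigma_i-\frac{e\tau\zeta_i}{1+e\tau}.$$
For an added inequality put $\sigma_i'=\omega_i=\tau/(1+\tau)$. Then $\sum\omega_iu_i=0$ over the new list. For retained inequalities $|\zeta_i|\le\sqrt{\tau\sigma_i}\le2\sigma_i$, so $\omega_i\ge\sigma_i/2$. The normals still span $\Re^n$, and hence the new solution set is bounded.

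By the Cauchy–Binet formula, the function $z\mapsto\frac12\ln\det\sum\exp(2z_i)u_iu_i^T$, summed over the new list, is convex. Its gradient at $0$ is $\sigma'$. Hence, with $r_i=1-u_i^Ty$,
$$F'(y)-F'(0)\ge\sum_i\big(-\sigma_i'\ln r_i+\omega_i(r_i-1)\big)\ge-\sum_i\frac{(\sigma_i'-\omega_i)^2}{\omega_i}.$$
The last step minimizes over each $r_i$ and uses $\ln z\le z-1$. Since $(\zeta_i-\tau)^2\le9\tau\sigma_i$ and $\sum\zeta_i^2\le\tau$, the last sum is at most $18\tau^2/(1-\tau)^2\le20\tau^2$. Therefore
$$\min F'\ge\min F+e\tau/2-21\tau^2 .$$

If $\min\sigma_i<\alpha$, deleting an inequality with least $\sigma_i$ would raise the value by more than $\alpha/4$. So all $\sigma_i\ge\alpha$, and $M\le n/\alpha$. If some row of $\Pi$ had $b_k<\|a_k\|$, we could add its relaxation with $\tau=4\alpha$. This would raise the value by at least $\alpha-336\alpha^2>\alpha/4$. So $b_k\ge\|a_k\|$ for all $k$, and we may scale to $b_k=1$.

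Now $u_i=\theta_ia_{k(i)}$ with $0<\theta_i\le1$. Let $U$ have rows $u_i^T$, and let $\mu_0$ give $a_{k(i)}$ a mass proportional to $\sigma_i\theta_i$. This distribution is centered, and the mass is at least $\alpha\theta_i/n$. Both inequalities follow. ∎

### 3.4. A sampling lemma

For a vector $z$ put
$$D(z)=\sum_k\ln(1+z_k^2).$$
Splitting the sum at $t=|z_k|$ for each coordinate shows that
$$\sum_{t=1,2,4,\dots}t\,D(z/t)\lesssim\|z\|_1. \tag{10}$$

The proof of the next lemma combines three known devices: a double sample with an exchangeable prior [4], Gaussian perturbation [10], and Maurey's random rounding. For our purpose it is essential that no logarithm of the dimension or of the sample size appears.

**Lemma 5.** *Let $a_1,\dots,a_N$ be independent random vectors of norm at most one, each with finitely many values, and let $a_1',\dots,a_N'$ be an independent copy. Let $0<\theta\le1/2$ and $s\ge1$. With probability at least $1-e^{-s}$, every $z$ with $\max_ia_i^Tz\le1$ satisfies*
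$$\sum_i\Pr(a_i'^Tz>3)\lesssim\theta N+D(z)\ln(1/\theta)+s .$$

*Proof.* Put $\Delta(z)=\theta N+D(z)\ln(1/\theta)+1$. Fix for the moment the matrix $A$ whose rows are the $2N$ vectors. Let $\rho_k$ be the squared norm of column $k$, so $\sum\rho_k\le2N$. Zero columns play no role and are ignored.

Put $h_k=\max(1,\rho_k^{-1/2})$. Let $W$ have independent coordinates $W_k\in h_k\mathbb Z$, with
$$\Pr(W_k=w)=\frac{\theta}{4w^2}\qquad(w\in h_k\mathbb Z,\ w\ne0).$$
Then $\Pr(W_k\ne0)\le\theta\min(1,\rho_k)$, so $\Pr(W=0)\ge e^{-4\theta N}$. Let $Y=W+\xi/\Gamma$, where $\xi$ is an independent standard Gaussian vector and $\Gamma^2=8\ln(2/\theta)$.

We claim that for an absolute constant $C$ and every $z$,
$$\Pr\big(\text{at most }C\Delta(z)\text{ entries of }A(Y-z)\text{ lie outside }[-1,1]\big)\ge e^{-C\Delta(z)}. \tag{11}$$

Let $I=\{k:|z_k|>1\}$, so that $|I|\lesssim D(z)$. For $k\in I$, round $z_k$ independently and without bias to an adjacent multiple $w_k$ of $h_k$. Put $w_k=0$ for $k\notin I$. Write $z-w=z'+z''$, where $z''$ is the part on $\{k\in I:\rho_k<1\}$. Then
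$$\|z'\|^2\le\sum\min(z_k^2,1)\lesssim D(z),\qquad E\|Az''\|^2\le|I| .$$
Also, $E\sum\ln(1+|w_k|)\le\sum_I\ln(1+|z_k|)\le D(z)$ by concavity. Fix a rounding for which $\|Az''\|^2+\sum\ln(1+|w_k|)\lesssim D(z)$. For this rounding,
$$-\ln\Pr(W=w)\le4\theta N+|I|\ln(4/\theta)+2\sum\ln(1+|w_k|)\lesssim\Delta(z).$$

Let $\Omega$ be the symmetric set of vectors $\xi$ for which at most $4\theta N$ entries of $A\xi$ exceed $\Gamma/2$ in absolute value. Each entry does so with probability at most $\theta$, so $\Pr(\xi\in\Omega)\ge1/2$. Pairing opposite points in the Gaussian integral gives
$$\Pr(\xi-\Gamma z'\in\Omega)\ge\tfrac12\exp(-\Gamma^2\|z'\|^2/2).$$
If this event occurs and $W=w$, then $Y-z=(\xi-\Gamma z')/\Gamma-z''$. At most $4\theta N+4\|Az''\|^2$ entries of $A(Y-z)$ then lie outside $[-1,1]$. This proves (11).

Now define
$$Z=E_Y\Big[(3/2)^{\#\{i:\,a_i'^TY>2\}}\;2^{-\#\{i:\,a_i^TY>2\}}\Big].$$
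Exchanging $a_i$ with $a_i'$ changes neither the distribution of the two samples nor the law of $Y$. For fixed $Y$, a random exchange gives the $i$th factor a mean of $1$ or $3/4$. Hence $EZ\le1$. With probability at least $1-e^{-s}$, the first sample therefore satisfies $E_{a'}Z\le e^s$.

If $\max a_i^Tz\le1$, then (11) gives
$$Z\ge e^{-2C\Delta(z)}(3/2)^{\#\{i:\,a_i'^Tz>3\}}.$$
Taking the expectation over $a'$ and applying Jensen's inequality finishes the proof. ∎

### 3.5. Proof of Theorem 2

Let $\ell=\ln n$, and let $\|\cdot\|_\Pi$ be the norm with unit ball $\Pi-\Pi$. Since $\Pi-\Pi\subset2(T-T)$, Lemma 2 reduces the theorem to finding a balanced $\lambda$ of cost $\lesssim n$ such that
$$\|x\|_\Pi^2\lesssim n\ell\qquad(x\in\Pi(\lambda)). \tag{12}$$

*Test directions.* There are vectors $c_1,\dots,c_{4n}$ with $w(\Pi,c_j)=1$ and
$$\|x\|_\Pi^2\le9\sum_j(c_j^Tx)^2. \tag{13}$$
The argument is that of [7]. Take coordinates in which the largest ellipsoid in $\Pi-\Pi$ is the unit ball. By John's theorem [9], the identity is a nonnegative combination of matrices $cc^T$ with $\|c\|=w(\Pi,c)=1$. By the theorem of Batson, Spielman and Srivastava [1], a nonnegative combination of at most $4n$ of them lies between $I$ and $9I$. Its coefficients are at most $9$. This proves (13), which does not depend on the coordinates.

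From now on use the coordinates of Lemma 4. Put
$$\mu_j=\mu_{c_j},\qquad\mu=\frac12\mu_0+\frac1{8n}\sum_{j=1}^{4n}\mu_j .$$
Let $\lambda^0$ be given by Lemma 3 for $\mu$. For an absolute constant $C_0\ge1$, every $x\in\Pi(\lambda^0)$ satisfies
$$E_\mu|a^Tx|\lesssim1,\qquad\max_k|a_k^Tx|\le\|Ux\|_1\le C_0n. \tag{14}$$

*Choice of the weights.* Let $t$ range over the powers of two in $[\ell,C_0n]$, and put
$$N_t=\Big\lceil t/\sqrt{\ell\ln t}\,\Big\rceil .$$
As $\ln t\lesssim\ell\le t$, the ceiling affects this number by at most a constant factor. For each $t$, draw $N_t$ independent rows from each of $\mu_1,\dots,\mu_{4n}$. For every row drawn, add $1/t$ to the corresponding entry of $\lambda^0$. Let $\lambda$ be the completion of the resulting vector.

The cost added before completion is
$$4n\sum_t\frac{N_t}{t}\lesssim n\sum_t\frac1{\sqrt{\ell\ln t}}\lesssim n .$$

To bound the cost of completion, let $v_t$ be the sum of the rows drawn for $t$, and let $\Sigma=E_\mu aa^T$. By Lemma 4, $|a^T\Sigma^{-1}a'|\lesssim n$ for any two rows. For a fixed row $a$, the quantity $a^T\Sigma^{-1}v_t$ is thus a sum of independent centered terms of size $\lesssim n$. Its variance is at most $8nN_t\,a^T\Sigma^{-1}a\lesssim n^2t$.

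The support of $\mu$ has $O(n^2)$ rows. By Bernstein's inequality, with probability at least $1/2$, all of them satisfy
$$|a^T\Sigma^{-1}v_t|\lesssim n(\sqrt{t\ell}+\ell)\lesssim n\sqrt{t\ell}. \tag{15}$$
Note that $v_t^Tx=E_\mu[(a^T\Sigma^{-1}v_t)(a^Tx)]$. If (15) holds for all $t$, then by (8) the completion costs $\lesssim n\sum_t\sqrt{\ell/t}\lesssim n$.

For $x\in\Pi(\lambda)$ define
$$P_{jt}=\mu_j\{a:a^Tx>3t\},\qquad D_t=D(Ux/t).$$
Each row drawn for $t$ satisfies $a^Tx\le t$. So Lemma 5 applies to the vectors $Ua$ and the point $z=Ux/t$.

For each nonempty $G\subset\{1,\dots,4n\}$ and each integer $h\ge1$, apply it to the rows drawn from the $\mu_j$ with $j\in G$, taking $\theta=2^{-h}$ and $s=4|G|\ell+h$. This gives, for an absolute constant $C_1$,
$$N_t\sum_{j\in G}P_{jt}\le C_1\big(2^{-h}N_t|G|+hD_t+|G|\ell+h\big). \tag{16}$$
The failure probabilities sum to at most $\sum_{k\ge1}(4n)^kn^{-4k}<0.01$.

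Apply it once more to all rows drawn for $t$, with $\theta=t^{-2}$ and $s=2$. Since $D_t\lesssim n/t$ by (10) and (14), we get $N_t\sum_jP_{jt}\lesssim(n/t)\ln t$. Equivalently,
$$t^2\sum_jP_{jt}\lesssim n\sqrt\ell\,(\ln t)^{3/2}. \tag{17}$$

For each $t$, the event (15) and the events of Lemma 5 depend only on the rows drawn for $t$. They hold together with positive probability. Fix such rows for every $t$. Then $\lambda$ has cost $\lesssim n$, and (14), (16) and (17) hold for every $x\in\Pi(\lambda)$.

*Large probabilities.* Fix $x\in\Pi(\lambda)$. Let $\bar P_t=C_2\ell/N_t$, where $C_2\ge1$ is a large absolute constant. For $\bar P_t\le P\le1$, take $G=\{j:P_{jt}\ge P\}$ and the least $h\ge1$ with $C_12^{-h}\le P/4$. Then $h\lesssim\ln(2/P)\lesssim\ell$, with constants independent of $C_2$.

If $G$ is nonempty and $C_2$ is large enough, the terms on the right of (16) other than $C_1hD_t$ total at most $PN_t|G|/2$. Hence
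$$|G|\lesssim\frac{\ln(2/P)}{P}\cdot\frac{D_t}{N_t}.$$
Summing over $P=\bar P_t,2\bar P_t,4\bar P_t,\dots$ and using $N_t\gtrsim t/\ell$, we find
$$t^2\sum_{j:\,P_{jt}\ge\bar P_t}P_{jt}^{3/2}\lesssim\frac{t^2D_t}{N_t}\lesssim\ell\,tD_t .$$

*Small probabilities.* If $P_{jt}<\bar P_t$, then $P_{jt}^{1/2}\le\bar P_t^{1/4}\lesssim\ell^{1/2}t^{-1/4}$. By (17),
$$t^2\sum_{j:\,P_{jt}<\bar P_t}P_{jt}^{3/2}\lesssim n\ell\,t^{-1/4}(\ln t)^{3/2}.$$
Adding both estimates over $t$, and using (10) and (14), gives
$$\sum_j\sum_tt^2P_{jt}^{3/2}\lesssim n\ell. \tag{18}$$

*End of the proof.* Put $M_j=(\sum_tt^2P_{jt}^{3/2})^{1/2}$. Then $tP_{jt}\le\min(t,M_j^{4/3}t^{-1/3})$, so $\sum_ttP_{jt}\lesssim M_j$.

By (14), any value $a^Tx>6\ell$ lies in one of the intervals $(3t,6t]$. Thus (9) gives
$$|c_j^Tx|\le E_{\mu_j}\min\big((a^Tx)_+,6\ell\big)+6\sum_ttP_{jt},$$
and consequently
$$(c_j^Tx)^2\lesssim\ell\,E_{\mu_j}|a^Tx|+M_j^2.$$
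By (14) and (18), the sum over $j$ is $\lesssim n\ell$. With (13), this proves (12). ∎

## 4. Applications

*The closeness criterion of [12].* Suppose that $\delta_0\le\epsilon\le1/2$, and that we require $\delta(\gamma)\le\sqrt\epsilon$. Theorem 1 applies with $\eta=\epsilon$, and Theorem 2 with $\eta=\epsilon(1-\epsilon)$. The best enlargement that can be guaranteed therefore has order $n^{3/2}\sqrt{\ln n}/\epsilon$.

*The interior feasibility problem.* The procedure of [12] starts from a shifted inequality repeated $l$ times. If each of several new inequalities is repeated $l$ times with the same shift, the worst-case enlargement has order $l\,n^{3/2}\sqrt{\ln n}/\eta$. For the lower bound, the proof of Lemma 1 now gives $\sum1/\gamma_{vk}\le3\eta/l$, so $R$ may be multiplied by $l$, with the cube enlarged accordingly. For the upper bound, divide each $\beta_j$ in Lemma 2 by $l$. This leaves $g$ and the two Hessian terms in (7) unchanged, and multiplies the dilation factor by at most $l$.

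*Hyperplanes.* The factor $n^{3/2}\sqrt{\ln n}$ is already necessary for polytopes, the setting of [6]. Remove $y+y^2/2$ from (2), and let $\beta_*\le1$ correspond to the inequality $\sum t_k\le1$. In (1), use the direction whose $t$-entries are $-1/q$ and whose other entries are zero. This gives
$$(B-\beta_*)^2\le\tfrac12\big(\tfrac12+B^2+\beta_*^2\big),$$
so $B<4$. The rest of the proof of Theorem 1 applies with $4$ in place of $3\eta$.

The dependence on $\eta$ does separate the two settings. If the new inequalities are linear and $\delta_0=0$, then (7) gives $\delta(\gamma)\le\theta$. We may take $\theta=\sqrt\eta$ and obtain $K(\gamma)\lesssim n^{3/2}\sqrt{\ln n}/\sqrt\eta$. By Theorem 1, no such bound holds for quadratic inequalities.

## 5. Conclusions

Any finite family of convex quadratic inequalities that leaves a nonempty interior can be absorbed by shifts alone, with an enlargement bounded in terms of the dimension and the tolerance. For $\eta\le1/2$, its worst-case order is $n^{3/2}\sqrt{\ln n}/\eta$ for widths and $n^{3/2}/\eta$ for the diameter. No rule that keeps the point and shifts the new right-hand sides can guarantee more. We leave open the efficient computation of such shifts, and the exact order when the number of new inequalities is small.

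## References

1. J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41:1704–1721, 2012.
2. K. Bezdek and A. E. Litvak. On the vertex index of convex bodies. *Advances in Mathematics*, 215:626–641, 2007.
3. S. Brazitikos. Quantitative Helly-type theorem for the diameter of convex sets. *Discrete and Computational Geometry*, 57:494–505, 2017.
4. O. Catoni. *PAC-Bayesian supervised classification: the thermodynamics of statistical learning*. Institute of Mathematical Statistics, 2007.
5. D. Den Hertog. *Interior point approach to linear, quadratic and convex programming*. Kluwer, 1994.
6. B. Feijoo, A. Sanchez, and C. C. Gonzaga. Maintaining closedness to the analytic center of a polytope by perturbing added hyperplanes. *Applied Mathematics and Optimization*, 35:139–144, 1997.
7. E. D. Gluskin and A. E. Litvak. A remark on vertex index of the convex bodies. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2050, pages 255–265. Springer, 2012.
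8. J.-L. Goffin and J.-Ph. Vial. Multiple cuts in the analytic center cutting plane method. *SIAM Journal on Optimization*, 11:266–288, 2000.
9. F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience, 1948.
10. J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In *Advances in Neural Information Processing Systems 15*, 2002.
11. V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.
12. A. Sanchez, P. R. Oliveira, and M. A. dos Santos. Recovery of the analytic center in perturbed quadratic regions and applications. Technical Report ES 508-99, available at Optimization Online.
13. F. Sharifi Mokhtarian and J.-L. Goffin. An analytic center quadratic cut method for the convex quadratic feasibility problem. *Mathematical Programming*, 93:305–325, 2002.
14. P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.
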